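# A Physarum Dynamics for Semi-Definite Programs Can Need Non-Elementary Time from an Infeasible Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Kamkari, Karrenbauer, Mehlhorn and Sharifi extended the directed Physarum dynamics from linear programs to semi-definite programs (SDPs) with positive definite cost. They conjectured that their *first ansatz* converges to the optimum from every starting point that dominates a feasible solution. We show that no elementary time bound can accompany this conjecture.

We construct SDPs of order $n$ with polynomially bounded integer data on which the continuous-time dynamics, started at the identity, is sound and converges to an optimum. Nevertheless, its cost stays at least twice the optimal value for a time that is a tower of exponentials of height $\Omega(n)$. For linear programs with comparable parameters this time is $O(\log n)$.

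The starting point is infeasible but dominates an optimal solution, and the SDPs have no positive definite feasible solution. They consist of blocks of order at most two and are equivalent to two-dimensional linear programs.

## 1 Introduction

The Physarum dynamics describes how the tubes of a slime mold adapt to the flow they carry [2]. Its directed variant solves linear programs (LPs) with positive costs [3, 4]. It needs neither a feasible starting point nor a strictly feasible solution: a single differential equation removes the infeasibility and minimizes the cost. We ask how long this takes once vectors are replaced by matrices.

**Positive SDP and the first ansatz.** A positive SDP is a problem
$$\mathrm{OPT}=\min\{\operatorname{tr}(CX):\ \operatorname{tr}(A_\ell X)=b_\ell\ \ \forall \ell\in[m],\ X\succeq 0\}$$
with symmetric $n\times n$ matrices and $C\succ0$. The *first ansatz* of Gao et al. [1, Section 4.3] is
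$$\dot X=G_X(P)-X,\qquad G_X(P):=\tfrac12\left(C^{-1}PX+XPC^{-1}\right).\tag{1}$$
Here $P$ is the unique matrix in the span of the $A_\ell$ with $\operatorname{tr}(A_\ell G_X(P))=b_\ell$ for all $\ell$. The *conductance* $G_X$ is a positive definite operator when $X\succ0$, so (1) is a smooth equation on the positive definite cone. For diagonal matrices it is the LP Physarum dynamics. A trajectory is *sound* if it exists and is positive definite for all $t\ge0$.

Gao et al. prove soundness when $C^{-1}$ satisfies the linear constraints. Their Conjecture 4.10 asserts soundness and convergence to the optimum whenever $X(0)\succ F$ for some feasible $F$. It motivates their modified solver, which starts at a large multiple of the identity.

**Related Work.** For LPs, Straszak and Vishnoi [4] bound the convergence time from any positive start in terms of the subdeterminants of the constraint matrix. Bonifaci [5] gives bounds independent of that matrix for feasible starts. Becker et al. [6, Theorem 4.18] prove a lower bound for the discretized LP dynamics. It concerns the distance to the optimum when two solutions have nearly equal cost.

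Two ingredients of our construction have precedents. Du et al. [7] slow down gradient descent on a non-convex function by a chain of saddle points, each of which multiplies the escape time by a constant. We also use a chain, but our problem is convex and every second link exponentiates the time. We further use the familiar fact that a violation $\varepsilon$ of a semi-definite system can permit a displacement $\sqrt\varepsilon$; see Sturm [8]. We know of no earlier non-elementary lower bound for a Physarum dynamics.

**Our contribution.** We give instances that satisfy both the hypothesis and the conclusion of the conjecture, but on which the time to reach a 2-approximation is not bounded by any fixed tower of exponentials in the input length. The factor 2 can be replaced by any $R$, at a cost of $O(\log R)$ additional bits per entry. The instances also show that a tiny velocity and a tiny infeasibility need not indicate near-optimality.

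The results concern the exact trajectory of (1) from an infeasible start, and they use the absence of a positive definite feasible solution. We make no claim about discretizations, about the augmented SDP of [1, Section 6.1], or about the second ansatz of [1].

**Organization of the paper.** Section 2 states the results and explains the mechanism. Section 3 collects general properties of (1). Section 4 presents the construction. Sections 5 and 6 analyze its soundness and convergence.

## 2 Overview

Let $E_0(R)=R$ and $E_{d+1}(R)=\exp(E_d(R))$.

**Theorem 2.1.** *For all integers $d\ge1$ and $R\ge2$ there is a positive SDP with $n=6d+7$, $m=6d+5$, $\mathrm{OPT}\ge1$, and integer data of absolute value at most $(dR)^{O(1)}$, with the following properties. Its matrices are block diagonal with blocks of order at most two. It has an optimal solution $F\prec I$ and no positive definite feasible solution. For every $\eta\ge1$, the trajectory of (1) from $X(0)=\eta I$*

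1. *is sound,*
2. *converges to $F$, and*
3. *satisfies $\operatorname{tr}(CX(t))\ge R\cdot\mathrm{OPT}$ for all $0\le t\le E_d(R)$.*

For $R=2$ this is a tower of height linear in $n$. For fixed $d$ it gives SDPs of fixed order on which the time is $(d+1)$-fold exponential in the bit length.

The solvers of [1] use smallness of $\|\dot X\|$ as a stopping test. Along the exact trajectory, such a test can require a non-elementary number of digits.

**Corollary 2.2.** *On each trajectory of Theorem 2.1 there is a time at which $\operatorname{tr}(CX)\ge R\cdot \mathrm{OPT}$, while $\|\dot X\|_F$ and all residuals $|b_\ell-\operatorname{tr}(A_\ell X)|$ are at most $1/E_{d+1}(R)$.*

Both statements are proved in Section 6.3. The rest of this section is informal.

**A polygon.** The SDP is an LP over a polygon with slack variables $x_0,x_1,\dots$. The trajectory walks along the boundary. At the $k$-th vertex both $x_k$ and $x_{k+1}$ are nearly zero, and the walk stalls until $x_k$ has grown back. The length of this stall is proportional to the logarithm of the factor by which $x_k$ has to grow.

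**A gadget.** We place $x_j$ in a block
$$\begin{pmatrix}x_j&y_j\\y_j&z_j\end{pmatrix}$$
and impose $z_j=0$ and $y_j\ge0$. This leaves the optimization problem unchanged. The dynamics, however, only makes $z_j$ decay like $e^{-t}$. Rescale so that $z_j=1$, and write $x_j=\delta_j+y_j^2$, where $\delta_j$ is the determinant. The gadget passes through three phases.

- Until the walk reaches vertex $j-1$, at some time $t$, the entry $y_j$ grows to $e^{\Omega(t)}$. It remains too small to disturb the walk.
- At vertex $j-1$, the entry $x_j$ is pushed down while $y_j$ resists. This drives $\delta_j$ down to $\exp(-e^{\Omega(t)})$.
- At vertex $j$, the entry $y_j$ is held near zero. Now $x_j$ can recover only through $\delta_j$, which grows at a bounded exponential rate. This takes time $e^{\Omega(t)}$.

The later gadgets remain in their first phase during this long stall, which produces the tower.

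If $C^{-1}$ satisfies the linear constraints, the work function argument of [1] gives $\frac{d}{dt}\ln\det X\ge-n$. That assumption thus excludes the collapse of the determinant in the second phase.

## 3 General Properties of the First Ansatz

**Lemma 3.1.** *Let $X(t)$ be a trajectory of (1).*

1. *For invertible $S$, the curve $S^{-1}X(t)S^{-T}$ is a trajectory for the data $S^TCS$, $S^TA_\ell S$, $b$. It has the same objective values.*
2. *For $\eta\ge1$, the trajectory from $\eta X(0)$ is $X_\eta(\tau)=\rho X(t)$, where*
$$\rho=1+(\eta-1)e^{-\tau},\qquad e^t=1+(e^\tau-1)/\eta .$$
*Moreover, $t\le\tau$, $\;0\le\rho-1\le 1/(e^t-1)$, and $\frac{d}{d\tau}X_\eta=\dot X-(\rho-1)X$.*
3. *If $P$ is bounded on a finite interval $[0,t^*)$, then the trajectory extends beyond $t^*$ inside the positive definite cone.*

*Proof.* For statement 1, replace $P$ by $S^TPS$.

For statement 2 we have $dt/d\tau=1/\rho$. Hence
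$$\tfrac{d}{d\tau}X_\eta=\dot X-(\rho-1)X=G_{X_\eta}(P/\rho)-X_\eta,$$
and $G_{X_\eta}(P/\rho)=G_X(P)$ satisfies the linear constraints. The inequalities follow from $e^\tau=1+\eta(e^t-1)$.

For statement 3, write $X(t)=\Phi(t)X(0)\Phi(t)^T$, where $\dot\Phi=\frac12(C^{-1}P-I)\Phi$ and $\Phi(0)=I$. This linear equation has bounded coefficients, so $\Phi$ has an invertible limit at $t^*$. ∎

**The diagonal case.** For comparison we record the LP bound. It is a variant of the entropy arguments in [4, 5] and is not used later.

**Proposition 3.2.** *Let the data and $X(0)\succ0$ be diagonal, let $0<\mathrm{OPT}<\infty$, and put $\mathcal L(t)=\operatorname{tr}(CX(t))$. If $\mathcal L\ge2\,\mathrm{OPT}$ on $[0,\tau]$, then*
$$\tau\le\ln\frac{\mathcal L(0)}{\min_iC_{ii}X_{ii}(0)}+3\ln\frac{\mathcal L(0)}{2\,\mathrm{OPT}}.$$

*Proof.* By Lemma 3.1 assume $C=I$. Write $X=\operatorname{diag}(x)$ and $P=\operatorname{diag}(a)$, so that $\dot x_i=(a_i-1)x_i$. Let $x^*$ be optimal. Both $x^*$ and $(a_ix_i)_i$ satisfy the linear constraints. Together with Cauchy–Schwarz, this gives
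$$\sum_i a_ix_i^*=\sum_i a_i^2x_i\ge\mathcal L\,(1+\dot{\mathcal L}/\mathcal L)^2\ge2\,\mathrm{OPT}\,(1+2\dot{\mathcal L}/\mathcal L).$$
Thus $B=\sum_i(x_i^*/\mathrm{OPT})\ln x_i$ satisfies $\dot B\ge1+4\dot{\mathcal L}/\mathcal L$. Integrate, and use $B(\tau)\le\ln\mathcal L(\tau)$, $B(0)\ge\ln\min_ix_i(0)$ and $\mathcal L(\tau)\ge2\,\mathrm{OPT}$. ∎

For $X(0)=I$, polynomially bounded integer costs and $\mathrm{OPT}\ge1$, this bound is $O(\log n)$.

## 4 The Construction

### 4.1 The SDP

Put
$$N=2d+2,\qquad Q=4RN^3,\qquad J=\{1,\dots,N-1\}.$$
For each $j\in J$ there is a *gadget* consisting of two diagonal blocks,
$$\begin{pmatrix}x_j&y_j\\y_j&z_j\end{pmatrix}\quad\text{and}\quad(w_j).$$
There are four more scalar blocks $x_0,x_N,x_{N+1},g$. For $i\notin J$ we set $y_i=w_i=0$.

The matrix $C$ is the identity, except that $x_{N+1}$ has cost $Q$. We write $c_i$ for the cost of $x_i$. The constraints are
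$$\begin{aligned}
x_{i-1}-2x_i+x_{i+1}+w_{i+1}&=2&&(1\le i\le N),\\
g-\textstyle\sum_{j\in J}\lambda_jw_j&=1,\\
2y_j-2w_j&=0&&(j\in J),\\
z_j&=0&&(j\in J),
\end{aligned}\tag{2}$$
where $\lambda_1=NQ/4$ and $\lambda_j=\binom j2+1$ for $j\ge2$.

We have $n=3N+1$ and $m=3N-1$. The constraint matrices are linearly independent. We denote their coefficients in $P$ by $p_i,q,\beta_j,\zeta_j$, in the order of (2), and set $p_i=0$ for $i\notin\{1,\dots,N\}$.

### 4.2 The LP Dynamics on the Polygon

Define $D\in\mathbb R^{N\times(N+2)}$ by $(Du)_i=u_{i-1}-2u_i+u_{i+1}$. Its kernel consists of the affine sequences, and $(D^Tp)_i=p_{i-1}-2p_i+p_{i+1}$.

A feasible solution of the SDP has $z=y=w=0$ and $g=1$. Hence none is positive definite, and
$$\mathrm{OPT}=\min\{1+c^Tu:\ Du=2\cdot\mathbf 1,\ u\ge0\}.$$
For $0\le k\le N$, let $v^k$ be the vertex with $v^k_i=(i-k)(i-k-1)$. For $1\le e\le N$, *edge $e$* joins $v^{e-1}$ to $v^e$. Its points are
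$$\bar u_i=(i-e)(i-e-\xi),\qquad -1\le\xi\le1.$$
They satisfy $\bar u_{e-1}=1+\xi$, $\bar u_e=0$ and $\bar u_{e+1}=1-\xi$, and all their other coordinates are at least 2.

For such a point define the quantities of the LP dynamics,
$$\bar L=D\operatorname{diag}(\bar u_i/c_i)D^T,\quad \bar p=2\bar L^{-1}\mathbf 1,\quad \bar a_i=(D^T\bar p)_i/c_i,\quad \bar f_j=\bar p_{j-1}-\lambda_j .$$
In particular, $\bar f_1=-\lambda_1$ everywhere. For $0\le i\le N$ let
$$\Gamma_i=\sum_{l=0}^{N+1}c_l(l-i)=Q(N+1-i)+\binom{N+1-i}2-\binom{i+1}2 .$$
These numbers satisfy
$$200\le\Gamma_i\le Q^2,\qquad \Gamma_i-\Gamma_{i+1}=Q+N+1,\qquad 4\lambda_1+Q\le\Gamma_0\le6\lambda_1.\tag{3}$$

**Lemma 4.1.**

1. *On every edge, $\bar L$ is invertible and $\|\bar L^{-1}\|\le Q^{O(1)}$.*
2. *At $v^k$ with $k<N$, we have $\bar a_k=1+\Gamma_{k+1}$, $\bar a_{k+1}=1-\Gamma_k$, and $\bar a_i=1$ for all other $i$. For $j\in J\setminus\{1\}$, we have $\bar f_j=-1$ if $j\le k+1$, and $\bar f_j=\Gamma_{j-1}-1$ otherwise.*
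3. *At $v^N$ we have $\bar a_N,\bar a_{N+1}\le\frac12$. This vertex is optimal, and $1\le\mathrm{OPT}\le N^3$.*
4. *On edge $e$, for $|\xi|<1$, we have $(\bar a_{e-1}-1)\bar u_{e-1}\ge(1-|\xi|)/2$.*

*Proof.* 1. All coordinates of $\bar u$ outside some pair $\{k,k+1\}$ are at least 1. So
$$p^T\bar Lp\ge Q^{-1}\sum_{i\ne k,k+1}(D^Tp)_i^2.$$
Solving the recurrence inwards from both ends gives $\|p\|_\infty\le N^2\max_{i\ne k,k+1}|(D^Tp)_i|$. The two inequalities imply the claim.

2. Let $p_i=\binom{i+1}2$ for $1\le i\le k$, and $p_i=\binom{i+1}2+\Gamma_i$ for $k<i\le N$. Then $(D^Tp)_i=c_i$ for $i\ne k,k+1$. Since $v^k$ vanishes at these two indices, $\bar Lp=Dv^k=2\cdot\mathbf 1$. Hence $\bar p=p$, and the formulas follow by substitution.

3. The same formula for $\bar p$ holds for $k=N$. It gives $\bar a_N=\binom N2-2\binom{N+1}2<0$ and $\bar a_{N+1}=\binom{N+1}2/Q\le\frac12$. Thus $D^T\bar p\le c$, with equality on the support of $v^N$. So $v^N$ is optimal, with value $1+N(N+1)(N+2)/3\le N^3$.

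4. The vector $((\bar a_i-1)\bar u_i)_i$ lies in $\ker D$ and vanishes at $e$. It therefore equals $(-\nu(i-e))_i$, where $\nu$ is the quantity to be bounded. Thus $\bar a_i=1-\nu/(i-e-\xi)$ for $i\ne e$.

Since $D^T\bar p$ is orthogonal to $\ker D$, we have $\sum_ic_i(i-e)\bar a_i=0$, that is,
$$\Gamma_e=\nu\sum_{i\ne e}c_i\,\frac{i-e}{i-e-\xi}.$$
Each fraction lies in $(0,1/(1-|\xi|)]$. The claim follows from $\Gamma_e\ge\Gamma_N\ge\frac12\sum_ic_i$. ∎

### 4.3 The Starting Point and the Gadget Equations

Let $K=Q^\gamma$, where $\gamma\ge2$ is an absolute integer constant fixed in Lemma 5.1. Then $K\ge\max\{2^{16},400N\}$ and $K\geq\Gamma_i$ for all $i$. Put
$$\theta=\frac1{20K},\qquad s_0=K^{100},\qquad s=s_0e^t,\qquad Y=sX .$$
Note that $\ln s_0\le K$.

**From now on, $x_i,y_j,z_j,w_j,g$ denote entries of $Y$.** We write
$$u_i=x_i/s,\qquad\delta_i=x_i-y_i^2.$$

We start from the block diagonal matrix $Y(0)$ given by

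- $z_j=1$ for $j\in J$, and $g=s_0$;
- $y_1=w_1=K^6$, and $y_j=w_j=1$ for the other $j\in J$;
- $\delta_0=\delta_1=1$, and $\delta_i=\big\lceil\sqrt{s_0v^0_i}\,\big\rceil^2$ for $i\ge2$.

All $\delta_i(0)$ and all scalar blocks are perfect squares. Hence $Y(0)=SS^T$ for an invertible block diagonal integer matrix $S$, whose blocks of order two are
$$\begin{pmatrix}\sqrt{\delta_j(0)}&y_j(0)\\0&1\end{pmatrix}.$$
Whatever the value of $\gamma$,
$$\|x(0)-s_0v^0\|_\infty\le Q\sqrt{s_0},\qquad\|y(0)\|_\infty\le\sqrt{s_0}.\tag{4}$$
We analyze the trajectory from $X(0)=Y(0)/s_0$, and pass to multiples of the identity in Section 6.3.

The trajectory stays block diagonal. It satisfies $\dot Y=G_Y(P)$, and each quantity $\operatorname{tr}(A_\ell Y)-sb_\ell$ is constant in time. In particular, $z_j=1$ and $y_j=w_j>0$ throughout. Define
$$a_i=\frac{(D^Tp)_i}{c_i},\qquad f_j=p_{j-1}-\lambda_jq,\qquad h_j=2f_j-a_j,\qquad \kappa_j=\frac{y_j^2}{1+\delta_j+4y_j}.$$
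For $i\notin J$ we have $\dot x_i=a_ix_i$, and we read $\kappa_ih_i$ as zero. Also $\dot g=qg$.

**Lemma 4.2.** *In each gadget, with the index omitted,*
$$\dot x=ax+\kappa h,\qquad \dot y=fy-2\kappa h,\qquad \dot\delta/\delta=a-\kappa h.\tag{5}$$
*With $\omega=4y/(1+\delta+4y)\in(0,1)$, the second equation reads*
$$\dot y/y=(1-\omega)f+\omega\,a/2.\tag{6}$$
*Moreover, $|\beta|\le|h|/4$ and $\zeta=-\beta y$.*

*Proof.* The two blocks of $P$ are $\begin{pmatrix}a&\beta\\\beta&\zeta\end{pmatrix}$ and $(f-2\beta)$. Therefore
$$\dot x=ax+\beta y,\quad \dot y=\tfrac12(a+\zeta)y+\tfrac12\beta(x+z),\quad \dot z=\zeta z+\beta y,\quad \dot w=(f-2\beta)w.$$
From $z\equiv1$ we get $\zeta=-\beta y$, and then $2\dot y=ay+\beta(1+\delta)$. From $y\equiv w$ we get $\beta(1+\delta+4y)=hy$. Hence $\beta y=\kappa h$ and $|\beta|\le|h|/4$. Finally,
$$\dot\delta=\dot x-2y\dot y=(a-\beta y)\delta.$$
Equation (6) follows from $\kappa=\omega y/4$. ∎

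## 5 Soundness near the Boundary of the Polygon

Near the boundary, the gadgets barely influence the rates $a_i$ and $f_j$, however small their determinants become.

**Lemma 5.1.** *If $\gamma$ is a sufficiently large absolute constant, the following holds. Let $\bar u$ lie on an edge. Suppose that at some time two consecutive coordinates of $u-\bar u$ have absolute value at most $\varepsilon$, where $s^{-1/2}\le\varepsilon\le1/K$. Then all the numbers*
$$u_i-\bar u_i,\quad g/s-1,\quad q-1,\quad a_i-\bar a_i,\quad f_j-\bar f_j,\quad \dot u_i-(\bar a_i-1)\bar u_i$$
*have absolute value at most $K\varepsilon$. Moreover, $u_i,|a_i|,|f_j|\le K$.*

*Proof.* In this proof the exponents $O(1)$ do not depend on $\gamma$.

Let $\mu=\|u-\bar u\|_\infty$. Since $y_j^2\le su_j$,
$$y_j/s\le\varepsilon\sqrt{u_j}\le\varepsilon(Q+\mu).$$
The quantity $(Dx)_i+y_{i+1}-2s$ is constant in time, and by (4) its absolute value is at most $5Q\sqrt{s_0}$. Hence
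$$\|D(u-\bar u)\|_\infty\le\varepsilon(6Q+\mu).$$
Solving this recurrence outwards from the two given coordinates yields $\mu\le Q^{O(1)}\varepsilon(1+\mu)$. Since $\varepsilon\le Q^{-\gamma}$, for large $\gamma$ we obtain $\mu\le Q^{O(1)}\varepsilon$.

Consequently $y_j/s$ and $\kappa_j/s\le y_j/(4s)$ are at most $Q^{O(1)}\varepsilon$. The same holds for $|g/s-1|$, because $g-\sum_j\lambda_jy_j-s$ is constant.

The multipliers $(p,q)$ satisfy
$$(D\dot x)_i+\dot y_{i+1}=2s,\qquad \dot g-\sum_j\lambda_j\dot y_j=s.$$
Substitute (5) and divide by $s$. This gives a linear system for $(p,q)$ with right-hand side $(2\cdot\mathbf1,1)$. Its matrix is
$$\operatorname{diag}\big(D\operatorname{diag}(u_i/c_i)D^T,\ g/s\big)$$
plus a combination of the numbers $y_j/s$ and $\kappa_j/s$ with matrix coefficients of norm $Q^{O(1)}$. It is therefore within $Q^{O(1)}\varepsilon$ of $\operatorname{diag}(\bar L,1)$.

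By Lemma 4.1(1), for large $\gamma$ the solution $(p,q)$ is within $Q^{O(1)}\varepsilon$ of $(\bar p,1)$, and $\|\bar p\|\le Q^{O(1)}$. All claims now follow for large $\gamma$, using $\dot u_i=(a_i-1)u_i+\kappa_ih_i/s$. ∎

While the hypothesis of Lemma 5.1 holds, we have $|h_j|\le3K$ and $y_j\le\sqrt{Ks}$. By Lemma 4.2, $P$ is then bounded on bounded time intervals. By Lemma 3.1(3), **the trajectory continues inside the positive definite cone as long as this hypothesis holds.** Section 6 verifies the hypothesis for all $t\ge0$.

The next lemma keeps a small $y_j$ small.

**Lemma 5.2.** *Suppose the hypothesis of Lemma 5.1 holds, $j\in J$, and $y_j\le\theta$. Then $|\kappa_jh_j|\le1$. If also $f_j\le-0.9$, then $\dot y_j<0$.*

*Proof.* We have $|\kappa_jh_j|\le3K\theta^2\le1$. In (6), $\omega\le4\theta=1/(5K)$, so $\dot y_j/y_j\le-0.9(1-\omega)+0.1<0$. ∎

## 6 Convergence

### 6.1 Stalls and Transits

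We construct times $0=t_0<t_0'<t_1<t_1'<\dots<t_N$. At time $t_k$ we will have $u_k<\theta$ and $u_{k+1}\le\theta$.

For $k<N$, *stall $k$* is the maximal interval $[t_k,t_k']$ on which $u_k\le\theta$ and $u_{k+1}\le2\theta$. Its length is $T_k=t_k'-t_k$. The interval $[t_k',t_{k+1}]$ is a *transit*.

During stall $k$, Lemma 5.1 applies with $\bar u=v^k$ and $\varepsilon=2\theta$. Thus **all $a_i$ and $f_j$ are within $0.1$ of their values at $v^k$**, given in Section 4.2.

**Lemma 6.1 (the initial stall).** *We have $T_0\le K$. At time $t_0'$,*
$$u_0=\theta,\qquad y_1\le\theta,\qquad\ln\delta_1\le-2K^5.$$

*Proof.* Initially $u_0=1/s_0$ and $u_1=(K^{12}+1)/s_0<\theta$. By (3), during the stall
$$1\le a_0-1\le6\lambda_1,\qquad -6\lambda_1\le a_1\le-4\lambda_1-1,\qquad|f_1+\lambda_1|\le0.1 .$$
Thus $h_1\ge2\lambda_1$, and (6) gives $-3\lambda_1\le\dot y_1/y_1\le-\lambda_1/2$. So $\delta_1$, $y_1$ and $u_1$ decrease.

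Since $\dot u_0=(a_0-1)u_0$, the stall ends with $u_0=\theta$, and
$$\frac{\ln(\theta s_0)}{6\lambda_1}\le T_0\le\ln s_0\le K.$$
It follows that $y_1(t_0')\le K^6(\theta s_0)^{-1/12}\le K^{-2}\le\theta$.

While $y_1\ge1$ we have $\kappa_1\ge y_1/6$, because $\delta_1\le1$. Then $\kappa_1h_1\ge\lambda_1y_1/3\ge-\dot y_1/9$. Integrating the last equation of (5) gives $\ln\delta_1(t_0')\le-(K^6-1)/9\le-2K^5$. ∎

**Lemma 6.2 (transits are short).** *Let $0\le k<N$ and $j=k+1$. Suppose that at time $t_k'$ we have $u_k=\theta$ and $\ln\delta_j\le-K^3$. Suppose also that either $y_j\le e^{-K^3}$, or $j=1$ and $y_1\le\theta$.*

*Then there is a time $t_j\le t_k'+200K$ with $u_{j+1}(t_j)\le\theta$. Throughout $[t_k',t_j]$, Lemma 5.1 applies with $\varepsilon=s^{-1/2}$ and a point of edge $j$, and*
$$y_j\le\theta,\qquad\ln\delta_j\le\ln\delta_j(t_k')+K^3.$$

*Proof.* Consider the maximal interval that starts at $t_k'$, has length at most $200K$, and on which
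$$x_j\le2,\qquad\theta/2\le u_k\le2-\theta/2.$$
On this interval, apply Lemma 5.1 with $\varepsilon=s^{-1/2}$ and the point of edge $j$ that has $\bar u_k=u_k$. The errors $K\varepsilon$ are at most $K^{-49}$.

If $y_j(t_k')\le e^{-K^3}$, then (6) gives $y_j\le\exp(-K^3+200K^2)\le\theta$. In the other case, $f_1\le-0.9$ along the whole interval, and Lemma 5.2 keeps $y_1\le\theta$.

In both cases $\dot\delta_j/\delta_j\le K+1$. So $\ln\delta_j$ increases by at most $200K(K+1)\le K^3$, and $x_j\le1+\theta^2<2$.

By Lemma 4.1(4), $\dot u_k\ge\theta/4-K^{-49}\ge\theta/5$. The interval therefore ends because $u_k$ reaches $2-\theta/2$, which takes less than $10/\theta=200K$ time units. Call this time $t_j$. At $t_j$ we have $\bar u_{j+1}=\theta/2$, and hence $u_{j+1}\le\theta$. ∎

### 6.2 The Lengths of the Stalls

For $1\le k<N$ put $M_k=-\ln\delta_k(t_k)/\Gamma_k$. Our induction hypothesis is
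$$u_{k+1}(t_k)\le\theta,\qquad y_k(t_k)\le\theta,\qquad M_k\ge\max\{K^4,t_k\}.\tag{$H_k$}$$
Lemmas 6.1 and 6.2 give $t_1\le201K$ and $\ln\delta_1(t_1)\le-K^5$. They thereby establish $(H_1)$.

**Lemma 6.3 (a general stall).** *Assume $(H_k)$, let $j=k+1$, and put $I_j=\int_{t_k}^{t_k'}\kappa_jh_j\,dt$.*

1. *We have $M_k\le T_k<\infty$ and $u_k(t_k')=\theta$. Also, $x_k\le2$ on $[t_k,t_k+M_k]$.*
2. *During the stall, $\kappa_jh_j\ge0$ and $\ln\delta_j(t)\le t_k+K-200(t-t_k)$.*
3. *At time $t_k'$, we have $y_j\le e^{-K^3}$ and $\ln\delta_j\le-\Gamma_jT_k-I_j-2K^3$.*

*Proof.* During the stall, $a_j\le1.1-\Gamma_k\le-\Gamma_j-Q$. If $j\in J$, we also have
$$-1.1\le f_j\le-0.9,\qquad h_j\ge3,\qquad \dot y_j/y_j\le-0.9.\tag{7}$$
So $x_j=\delta_j+y_j^2$ decreases, and the stall can end only with $u_k=\theta$.

Since $f_k\le-0.9$, Lemma 5.2 keeps $y_k\le\theta$ and gives
$$2\le\Gamma_{k+1}-0.1\le\dot\delta_k/\delta_k\le\Gamma_{k+1}+2.1\le\Gamma_k.$$
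By the upper bound, $\delta_k\le1$ for $M_k$ time units. During that time $x_k\le2$ and $u_k<\theta$. By the lower bound, $\delta_k/s$ grows exponentially, so the stall is finite. This proves statement 1.

We have $x_j(t_k)\le s(t_k)\le e^{t_k+K}$. Hence (5) yields
$$\ln\delta_j(t)\le t_k+K-(\Gamma_j+Q)(t-t_k)-\int_{t_k}^t\kappa_jh_j .$$
This implies statement 2. Since $T_k\ge\max\{K^4,t_k\}$, we have $QT_k-t_k-K\ge2K^3$, which gives the bound on $\delta_j$ in statement 3.

Finally, for $j\in J$, (7) and $y_j^2\le x_j$ give
$$\ln y_j(t_k')\le(t_k+K)/2-0.9\,T_k\le-K^3 .$$
For $j=N$ we have $y_j=0$. ∎

The next lemma is the source of the exponential growth.

**Lemma 6.4 (collapse of the determinant).** *Let $2\le k\le N-2$ and $j=k+1$. Suppose that the stalls and transits up to $t_k$ have been constructed and that $(H_1),\dots,(H_k)$ hold. Then $I_j\ge Ke^{t_k/4}$.*

*Proof.* Note that $t_k\ge T_1\ge K^4$.

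In stalls $0,\dots,k-1$ we have $a_j\ge0.9$ and $f_j\ge1$, so $\dot y_j/y_j\ge0.45$ by (6). The transits have total length at most $200KN$, and during them $\dot y_j/y_j\ge-K$. As $y_j(0)=1$,
$$\ln y_j(t_k)\ge0.45\,t_k-200KN(K+1)\ge0.45\,t_k-K^3 .$$

Let $U$ be the unit interval that starts at $1.01\,t_k$. It lies in stall $k$, since $T_k\ge t_k$. By Lemma 6.3(2), $\delta_j\le1$ on $U$.

By (5) and (7), $\dot y_j\ge-2y_j-2\kappa_jh_j$ during the stall. Hence, for $t\in U$,
$$y_j(t)\ge e^{-2(t-t_k)}y_j(t_k)-2I_j\ge y_*-2I_j,\qquad y_*:=e^{0.4\,t_k}.$$

Suppose that $I_j<y_*/4$. Then $y_j\ge y_*/2\ge1$ on $U$, and so $\kappa_j\ge y_j/6\ge y_*/12$ there. Together with $h_j\ge3$, this gives $I_j\ge y_*/4$, a contradiction. Thus $I_j\ge y_*/4\ge Ke^{t_k/4}$. ∎

**Theorem 6.5.** *The hypothesis $(H_k)$ holds for all $1\le k<N$, and*
$$M_{k+1}\ge e^{t_k/4}\qquad(2\le k\le N-2).\tag{8}$$
*The trajectory is sound. It converges to the diagonal optimal solution $X^*$ that corresponds to $v^N$.*

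*Proof.* We know $(H_1)$. Assume $(H_1),\dots,(H_k)$ and let $j=k+1$. By Lemma 6.3, Lemma 6.2 applies. It gives a time $t_j\le t_k+T_k+200K$ at which
$$u_{j+1}\le\theta,\qquad y_j\le\theta,\qquad\ln\delta_j\le-\Gamma_jT_k-I_j-K^3 .$$
If $j<N$, then $\Gamma_j\le K$ gives
$$M_j\ge T_k+K^2+I_j/K\ge K^4.$$
For $k=1$ we obtain $t_2\le T_1+401K\le M_2$. For $2\le k\le N-2$, Lemma 6.4 gives $I_j/K\ge e^{t_k/4}\ge t_k$. This proves both (8) and $M_j\ge t_j$, and completes the induction.

For $j=N$ we arrive at a time $t_N$ with $u_N,u_{N+1}\le\theta$. As long as both are at most $2\theta$, Lemmas 4.1(3) and 5.1 give $a_N,a_{N+1}\le0.6$. These two variables are scalar blocks, so both decay at rate at least $0.4$ forever.

Lemma 5.1 therefore applies at all times, which proves soundness. Applying it with $\varepsilon=\max\{u_N,u_{N+1},s^{-1/2}\}\to0$ gives $u\to v^N$ and $g/s\to1$. The remaining nonzero entries of $X$ are $1/s$ and $y_j/s\le\sqrt{K/s}$, and they tend to zero. ∎

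### 6.3 Proofs of the Main Results

*Proof of Theorem 2.1.* Write $E_i=E_i(R)$. We have $t_2\ge K^4\ge12E_0$. If $t_{2i}\ge12E_{i-1}$ for some $1\le i\le d$, then (8) gives
$$t_{2i+2}\ge M_{2i+1}\ge e^{3E_{i-1}}=E_i^3\ge12E_i .$$
By induction,
$$t_{N-1}'\ge M_{N-1}\ge12E_d.$$

Until time $t_{N-1}'$, the vector $u$ is within $0.1$, in each coordinate, of a point on one of the edges $1,\dots,N-1$. Every such point has $\bar u_{N+1}\ge2$. Hence
$$\operatorname{tr}(CX(t))\ge Qu_{N+1}\ge Q\ge R\cdot\mathrm{OPT}\qquad(0\le t\le t_{N-1}').\tag{9}$$
By Lemma 3.1(2), multiplying $X(0)$ by any factor at least 1 preserves soundness, the limit, and the bound (9).

It remains to move the starting point to the identity. Let $\hat S=2NS$. The SDP of the theorem has the data $\hat S^TC\hat S$, $\hat S^TA_\ell\hat S$ and $b$. These are integers of absolute value $K^{O(1)}=(dR)^{O(1)}$, and the block structure is unchanged. By Lemma 3.1(1), the starting point $\eta I$ corresponds to
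$$\eta\hat S\hat S^T=4N^2s_0\eta\,X(0).$$
This proves statements 1–3 with $F=\hat S^{-1}X^*\hat S^{-T}$.

Finally, $4N^2\delta_i(0)\ge4N^2>v^N_i$ for all $i$. Taking Schur complements in the blocks of order two, and checking the scalar blocks directly, shows that $4N^2Y(0)-X^*\succ0$. This is equivalent to $F\prec I$. ∎

*Proof of Corollary 2.2.* First consider the trajectory of Section 4.3 at the time $t^*=t_{N-1}+M_{N-1}$. This time lies in stall $N-1$, so (9) holds.

By Lemma 6.3(1) and (2), $x_{N-1},x_N\le2$ at time $t^*$. Hence Lemma 5.1 applies with $\bar u=v^{N-1}$ and $\varepsilon=s^{-1/2}$. At this vertex $(\bar a_i-1)\bar u_i=0$ for all $i$. The possibly nonzero entries of $\dot X$ are
$$\dot u_i,\qquad(\dot y_j/y_j-1)\,y_j/s,\qquad-1/s,\qquad(q-1)g/s.$$
Each has absolute value at most $K^2s^{-1/2}\le K^2e^{-t^*/2}$.

By Lemma 3.1(2), after scaling the starting point, the velocity at the corresponding time has Frobenius norm at most $K^4e^{-t^*/2}$. The objective value is no smaller than before.

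The entries of $\hat S^{-1}$ are at most $K^6$ in absolute value. The residuals satisfy $b_\ell-\operatorname{tr}(A_\ell X)=\operatorname{tr}(A_\ell\dot X)$ and are unchanged by the congruence. So in the final SDP the velocity and the residuals are at most $K^{20}e^{-t^*/2}$. Since $t^*\ge\max\{K^4,12E_d\}$, this is at most $e^{-t^*/4}\le1/E_{d+1}$. ∎
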